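# Deep Structured Teams with Many Features: Focusing and the Near-Optimality of Linear Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a deep structured team, $n$ agents interact through weighted averages, or features, of their states and actions. An equivariant system may have as many features as agents. The agents can then signal to one another, and it is unclear whether linear strategies remain adequate. We settle this question for discrete-time, finite-horizon linear quadratic Gaussian teams with uniformly bounded matrices, uniformly nondegenerate noise and control weights, and local information of bounded degree. We define a *focusing index*, which measures the strongest non-nested links that bounded linear feedback can create. Along a sequence of networks, linear strategies are asymptotically optimal in cost per agent, for every noise and cost in this class, if and only if the index tends to zero. In that case they remain so against nonlinear strategies that share $o(n)$ deep states, and for risk parameters of order $o(n)$. If the index stays away from zero, then for a suitable noise and cost, nonlinear strategies win by any prescribed factor. The index tends to zero for a class of strongly coupled equivariant systems, including bounded continuous functions of the normalized adjacency matrices of high-dimensional tori. Small links alone do not suffice: nonlinear strategies win by any prescribed factor in translation-invariant teams whose links all have size $n^{-1/2}$.

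**Index Terms.** Team theory, large-scale systems, non-classical information, equivariance, linear optimality.

## I. Introduction

Large networked systems are usually operated by agents that see a small part of the state and use linear feedback. Even for a linear quadratic Gaussian (LQG) model, the restriction to linear feedback needs justification. An action can carry a message, and nonlinear messages can outperform linear ones [2] by an arbitrarily large factor [3].

Arabneydi and Aghdam [1] introduced linear quadratic deep structured teams, in which agents are coupled through weighted averages called deep states. They showed that an affine strategy is optimal when all deep states are shared. When some are hidden and the number of features is fixed, an affine strategy is asymptotically optimal. Their motivation was equivariance: a system built from a symmetric matrix $F$ has one feature for each eigenvector of $F$. In general, however, all $n$ features matter. Sharing them amounts to centralization, while hiding them leaves interactions that do not vanish as $n$ grows.

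Earlier results do not cover this case. Linear strategies are optimal in static teams [4] and partially nested teams [5]. Quadratic invariance characterizes the convexity of linear controller synthesis [6], [7], and linear optimality in the two-agent problem of [2] is studied in [8]. Mean-field teams [9]–[11] and their heterogeneous extensions [12] rely on interactions whose fluctuations vanish. Random couplings of size $n^{-1/2}$, whose fluctuations persist, are treated in [13] for centralized control by methods of statistical physics.

In this paper, we give a necessary and sufficient condition for the near-optimality of linear strategies that is uniform in the number of agents. It applies to discrete-time, finite-horizon teams under the boundedness and nondegeneracy conditions of Definitions 1 and 3. The condition allows each agent to receive a signal of order one from agents whose information it does not have. It forbids linear feedback from concentrating such signals into strong point-to-point links for a positive fraction of the agents. Partially nested teams and teams with few features satisfy it, as do many deterministic networks that are far from both.

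Section II defines the focusing index and evaluates it for several systems. Section III formulates the problem. Sections IV and V prove sufficiency and necessity, respectively. Section VI gives a translation-invariant example, and Section VII concludes.

### Notation

The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. For a random vector, $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. The restriction of $y$ to an index set $I$ is $y_I$. Entropy and differential entropy, in nats, are $\mathsf H$ and $\mathsf h$.

We use three standard facts [22] about a standard Gaussian vector $w$ and a $B$-Lipschitz function $f$:

- Integration by parts: $\mathbb E[f(w)w]=\mathbb E\nabla f(w)$.
- The Poincaré inequality: $\operatorname{var}f(w)\le\mathbb E|\nabla f(w)|^2$.
- Concentration: $\mathbb E e^{\beta(f-\mathbb Ef)}\le e^{\beta^2B^2/2}$ for all real $\beta$.

## II. Focusing and Non-Focusing Systems

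A *network* has a finite set $\mathcal U$ of scalar decisions and a finite set $\mathcal Y$ of scalar sensors. Each element has a time $t(\cdot)\in\{1,\dots,T\}$. Decisions affect sensors through a matrix $H$, with $H_{cb}=0$ unless $t(c)>t(b)$. Decision $a$ observes a set $I_a$ of sensors whose times are at most $t(a)$.

Let $N=|\mathcal U|+|\mathcal Y|$. For $n$ agents with fixed local dimensions and horizon, $N$ is proportional to $n$.

**Definition 1 (Regular network).** For $C\ge1$, a network is $C$-regular if $T\le C$, $\|H\|\le C$, every $I_a$ has at most $C$ elements, and every sensor belongs to at most $C$ of the sets $I_a$.

All constants below may depend on $C$, but never on $N$.

Let $\mathcal K$ be the set of matrices $K$ with $K_{ac}=0$ for $c\notin I_a$. These are the linear strategies $u=Ky$. Let $\mathcal K_\Gamma$ contain those with all entries in $[-\Gamma,\Gamma]$; they satisfy $\|K\|\le C\Gamma$. Under the feedback $K$, the response of the sensors to a perturbation of the decisions is
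$$G(K)=(\mathbf I-HK)^{-1}H=\sum_{r=0}^{T-1}(HK)^rH .$$

If $I_b\subseteq I_a$, then $a$ can recompute the action of $b$. We are interested in the remaining links. For a matrix $X$ of the same size as $H$, put
$$m_a(X)=\max\{|X_{cb}|:\ c\in I_a,\ I_b\not\subseteq I_a\},\qquad \|X\|_*^2=\frac1N\sum_{a\in\mathcal U}m_a(X)^2,$$
where an empty maximum is zero. Then $\|\cdot\|_*$ is a seminorm, and
$$\|X\|_*\le\sqrt{C/N}\,\|X\|_F. \tag{1}$$

**Definition 2 (Focusing index).** The focusing index of a network is
$$\Phi=\max_{K\in\mathcal K_1}\|G(K)\|_* .$$

The index uses the largest non-nested link entering each decision. It can therefore be small even when the total energy of these links is of order one.

### A. Some structural results

A network is *partially nested* if $H_{cb}\ne0$ and $c\in I_a$ imply $I_b\subseteq I_a$.

**Proposition 1.** *For a $C$-regular network, the following hold.*

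*(a) $\|G(K)\|_*\le C_\Gamma\Phi$ for every $K\in\mathcal K_\Gamma$.*

*(b) $\Phi=0$ if and only if the network is partially nested.*

*(c) If replacing $H$ by $H_0$ gives a partially nested $C$-regular network, then $\Phi=O(\|H-H_0\|_F/\sqrt N)$.*

*Proof.* See Appendix A. ∎

Consider a discrete-time deep structured team with bounded matrices and $f$ features, in which every agent recalls its own states. Its matrix $H$ differs from that of the decoupled system by rank $O(f)$. Hence $\Phi=O(\sqrt{f/n})$.

We next allow $n$ features. Let $F=\sum_j\lambda_jv_jv_j^\top$ be a symmetric $n\times n$ matrix, and let $F_+$ be its entrywise absolute value. Suppose each of $n$ agents has the same fixed number of sensors and decisions at each time, and observes its own sensors with perfect recall. Let
$$H=h(F):=\sum_{j=1}^nv_jv_j^\top\otimes h(\lambda_j), \tag{2}$$
where $h$ is a fixed bounded continuous function on $\mathbb R$ whose values are strictly causal matrices. This form arises when the system matrices are bounded continuous functions of $F$. For bounded $\|F\|$, it includes the polynomial families of [1].

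**Proposition 2 (Equivariant networks).** *Consider a sequence of networks (2). Suppose there is a constant $C_0$ such that, for every $r\ge1$,*
$$\limsup_{n\to\infty}\frac1n\operatorname{Tr}(F_+^{2r})\le(C_0r)^{2r},\qquad \lim_{n\to\infty}\max_{i\ne j}(F_+^r)_{ij}=0. \tag{3}$$
*Then $\Phi\to0$.*

*The second condition follows from the first if $F_+$ is invariant under a transitive permutation group with the following property: for each $r$, the orbits of the stabilizer of $i$ on $\{j\ne i:(F_+^r)_{ij}>0\}$ have minimum size tending to infinity.*

*Proof.* See Appendix B. ∎

**Remark 1.** Condition (3) holds in the following cases, where $F$ is the adjacency matrix divided by the square root of the degree.

- *Tori $\mathbb Z_m^d$ with $d\to\infty$.* The spectral measure is the law of a normalized sum of independent bounded centered variables, which gives the moment bound. Coordinate permutations give orbits of size at least $d$ when $d>r$.
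- *Regular graphs whose degree $d$ and girth tend to infinity.* For fixed $r$, there are eventually at most $4^rd^r$ closed walks of length $2r$ at a vertex. There are at most $2^rd^{(r-1)/2}$ walks of length $r$ between two distinct vertices.

These systems are strongly coupled. For scalar $h$, the average of $\sum_{j\ne i}h(F)_{ij}^2$ over $i$ equals the variance of $h$ under the spectral measure, which in general does not vanish.

## III. Problem Formulation

A *team* on a network is specified by
$$y=Hu+\Xi w,\qquad z=Mu+Lw,\qquad J=\frac1N\mathbb E|z|^2, \tag{4}$$
where $w$ is a standard Gaussian vector.

**Definition 3 (Regular team).** A team is $C$-regular if:

(a) its network is $C$-regular, $\dim w\le CN$, and $\|\Xi\|,\|M\|,\|L\|\le C$;

(b) $\Xi\Xi^\top\succeq C^{-2}\mathbf I$ and $M^\top M\succeq C^{-2}\mathbf I$.

**Remark 2.** A system $x_{t+1}=A_tx_t+B_tu_t+w_t$ with quadratic cost takes the form (4) when its variables are stacked over time. The sensors are the coordinates of the states. The team is regular if the horizon, the information degrees and the operator norms of all matrices are bounded, and if the control weights and the covariances of the independent initial state and noises are uniformly positive definite. No symmetry or bound on the number of features is required.

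### A. Information structure

Under *no sharing* (NS), a strategy consists of measurable laws
$$u_a=g_a(y_{I_a}). \tag{NS}$$
The sets $I_a$ may include neighbors' sensors and need not have perfect recall.

Let $y_t$ collect the sensors at time $t$, and let $\Psi_t$ be any matrix with $k_t$ rows. Under *partial deep-state sharing* (PDSS), the deep states $\Psi_ty_t$ are announced exactly:
$$u_a=g_a\big(y_{I_a},(\Psi_ty_t)_{t\le t(a)}\big). \tag{PDSS}$$
Put $k=\sum_tk_t$. Randomization independent of $w$ does not lower the optimal cost, because one can condition on it.

### B. Problem statement

Let $J^*$ and $J^*_\Psi$ be the infima of $J$ under NS and PDSS. Let $J^{\rm lin}$ and $J^{\rm lin}_\Gamma$ be its infima over $\mathcal K$ and $\mathcal K_\Gamma$. Thus
$$J^*_\Psi\le J^*\le J^{\rm lin}\le J^{\rm lin}_\Gamma .$$

**Problem 1.** Find a condition on the network under which $J^{\rm lin}-J^*_\Psi$ is small for every regular team, uniformly in $N$, when $k/N$ is small.

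**Problem 2.** Show that the condition is necessary.

### C. Main challenges and contributions

There are two difficulties. First, even the optimization over linear strategies is non-convex, so no candidate optimum is available to verify. Second, a measurable strategy may oscillate rapidly or take rare and very large actions. Our contributions are as follows.

1. From every smooth strategy we construct a linear one whose root cost is larger by at most $O(\Phi)$ (Lemma 1). The construction adapts the cavity method [14] and statistical linearization [16]. Its error estimate is in the spirit of second-order Poincaré inequalities [15].
2. We extend the comparison to all measurable PDSS strategies (Theorem 1) and to risk-sensitive costs (Corollary 1). The tools are dithered quantization [17], [18], an entropy bound on selection bias [19], and the truncation idea of the biting lemma [20].
3. We prove the converse (Theorem 2) by using matrix paving [21] to embed many copies of the example in [2], [3]. This completes the characterization (Theorem 3).
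4. We show that equivariance and uniformly small links do not imply the condition (Proposition 3).

## IV. Main Results for Non-Focusing Networks

### A. Linearization of smooth strategies

An NS strategy $\phi$ is *$B$-smooth* if each $\phi_a$ is twice continuously differentiable with $|\nabla\phi_a|\le B$ and $\|\nabla^2\phi_a\|\le B$. The values $\phi_a(0)$ are unrestricted.

**Lemma 1.** *Under Definition 3(a), for every $B$ there is a constant $C_B$ with the following property. For every $B$-smooth strategy $\phi$, the map $w\mapsto z$ is $C_B$-Lipschitz and*
$$\sqrt{J(\phi)}\ \ge\ \sqrt{J^{\rm lin}_{C_B}}-C_B\Phi .$$

*Proof.* The constant $C_B$ may increase from line to line. Let $D\in\mathcal K_B$ be the Jacobian of $\phi$ at the realized $y$, and put $R=(\mathbf I-HD)^{-1}$. Solving (4) forward in time gives the Jacobians
$$\nabla y=R\Xi,\qquad \nabla u=DR\Xi .$$
They are bounded, which proves the Lipschitz assertion.

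Fix a decision $a$ with $I_a\neq\emptyset$, and let $E_a$ be the restriction to $I_a$. Obtain $D^a$ from $D$ by setting to zero every row $b$ with $I_b\subseteq I_a$. Put $R^a=(\mathbf I-HD^a)^{-1}$. We have
$$R=R^a+R^aH(D-D^a)R,\qquad D-D^a=(D-D^a)E_a^\top E_a .$$
Consequently,
$$E_aR^a=(\mathbf I-\chi_a)E_aR,\qquad \chi_a:=E_aR^aH(D-D^a)E_a^\top. \tag{5}$$

The matrix $\chi_a$ is bounded and strictly triangular in time. Thus $S_a=(\mathbf I-\chi_a)^{-1}$, its expectation, and the inverse of its expectation are all bounded and unit triangular. Multiplying (5) by $H$ also gives
$$m_a(G(D^a))\le C_B\,m_a(G(D)). \tag{6}$$
Let $\rho_a=E_aR^a\Xi$, and let $d_a$ be the row vector $\nabla\phi_a(y_{I_a})$. By (5),
$$\nabla y_{I_a}=S_a\rho_a,\qquad \nabla u_a=d_aS_a\rho_a. \tag{7}$$

We show that $\rho_a$ fluctuates little in any fixed direction. Fix a unit vector $\ell$ and put $p=R^a\Xi\ell$. A dot denotes differentiation with respect to $w$ in a unit direction. Since $\dot R^a=G(D^a)\dot D^aR^a$,
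$$\dot\rho_a\ell=\sum_{b:\,I_b\not\subseteq I_a}E_aG(D^a)_{\cdot b}\;\nabla^2\phi_b[\dot y_{I_b},p_{I_b}].$$
Each sensor belongs to at most $C$ information sets, so
$$\sum_b|\dot y_{I_b}||p_{I_b}|\le C|\dot y||p|\le C_B .$$
Together with (6), this yields $|\dot\rho_a\ell|\le C_Bm_a(G(D))$. Apply the Poincaré inequality to the at most $C$ coordinates of $\rho_a\ell$:
$$\|(\rho_a-\mathbb E\rho_a)\ell\|_2\le C_B\gamma_a,\qquad \gamma_a:=\|m_a(G(D))\|_2 .$$
Since $\ell$ is arbitrary, for both $A=S_a$ and $A=d_aS_a$ we obtain
$$\|\mathbb E[A\rho_a]-\mathbb EA\;\mathbb E\rho_a\|\le C_B\gamma_a. \tag{8}$$

Define $K\in\mathcal K_{C_B}$ by giving its row $a$ the coefficients
$$\mathbb E[d_aS_a]\,(\mathbb ES_a)^{-1}$$
on $I_a$. Let $U=\mathbb E[uw^\top]=\mathbb E\nabla u$ and $Y=\mathbb E\nabla y=HU+\Xi$. By (7) and (8), row $a$ of $U-KY$ has norm at most $C_B\gamma_a$. Rows with $I_a=\emptyset$ vanish. Proposition 1(a), applied to each realization of $D$, now gives
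$$\|U-KY\|_F^2\le C_BN\,\mathbb E\|G(D)\|_*^2\le C_BN\Phi^2 .$$

Under the linear strategy $K$, the action is $U_Kw$, where $U_K=(\mathbf I-KH)^{-1}K\Xi$. Moreover,
$$U-U_K=(\mathbf I-KH)^{-1}(U-KY).$$
Projecting $z$ onto the linear functions of $w$, we conclude that
$$\|z\|_2\ge\|MU+L\|_F\ge\|MU_K+L\|_F-C_B\sqrt N\,\Phi .$$
The first term on the right is $\sqrt{NJ(K)}$. ∎

### B. Dithering and selection

The next two facts are known [17]–[19]. We include their short proofs.

For $\delta>0$, a *random grid* is the set $\Delta(\mathbb Z+\upsilon)$. Here $\upsilon$ is uniform on $[0,1)$, and independently $\Delta/(2\delta)$ is the length of a standard Gaussian vector in $\mathbb R^3$. Let $q(s)$ be the grid point nearest to $s$. The *cells* are the level sets of $q$.

**Lemma 2.** *For each fixed $s$, the error $q(s)-s$ has law $\mathcal N(0,\delta^2)$. The probability that $s$ lies within distance $r$ of a cell boundary is at most $r/\delta$.*

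*Proof.* Given $\Delta$, the error is uniform on $[-\Delta/2,\Delta/2]$. A coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$, which proves the first claim. The probability in the second claim is at most $\mathbb E[2r/\Delta]=\sqrt{2/\pi}\,r/\delta$. ∎

**Lemma 3.** *Let $\{f_j\}$ be countably many nonnegative $B$-Lipschitz functions of a standard Gaussian vector $w$, with $\mathbb Ef_j(w)\ge A$ for all $j$. For any random index $Z$, possibly dependent on $w$,*
$$\mathbb Ef_Z(w)\ge A-B\sqrt{2\mathsf H(Z)} .$$

*Proof.* We may assume that $\mathbb Ef_Z$ and $\mathsf H(Z)$ are finite. Let $\pi$ be the law of $Z$. For $\beta>0$, Jensen's inequality and concentration give
$$\beta(A-\mathbb Ef_Z)-\mathsf H(Z)\le\log\mathbb E\big[\pi(Z)e^{\beta(A-f_Z)}\big]\le\log\sum_j\pi(j)\,\mathbb Ee^{\beta(A-f_j)}\le\frac{\beta^2B^2}2 .$$
Optimize over $\beta$. ∎

### C. Solution of Problem 1

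**Theorem 1.** *For every $C\ge1$ and $\varepsilon>0$, there is $\eta>0$ such that every $C$-regular team, of any size, with $\Phi\le\eta$ and $k\le\eta N$ satisfies*
$$J^{\rm lin}_{1/\eta}\le J^*_\Psi+\varepsilon .$$

*Proof.* Suppose not. Then there are a sequence $\eta\to0$, teams satisfying the hypotheses, and PDSS strategies $g$ with
$$J(g)<J^{\rm lin}_{1/\eta}-\varepsilon. \tag{9}$$
Replacing a team and its strategy by independent copies preserves $C$, $\Phi$, $k/N$ and both costs. We may therefore assume that $N\to\infty$.

The zero strategy has bounded cost. By (9) and Definition 3, there is a constant $C_1$ with
$$\mathbb E|u|^2\le C_1N,\qquad \mathbb E|y|^2\le C_1N .$$
We will approximate $g$ by a smooth strategy selected through a random variable of small entropy.

*Step 1: Splitting the noise.* Fix $0<\delta<1/C$. Put
$$\Xi^+=\Xi^\top(\Xi\Xi^\top)^{-1},\qquad W=\big(\mathbf I-\delta^2\Xi^+(\Xi^+)^\top\big)^{1/2},$$
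and note that $\|\Xi^+\|\le C$. If $w'$ and $\zeta$ are independent standard Gaussian vectors, then $w=Ww'+\delta\Xi^+\zeta$ is standard Gaussian, and
$$y=s+\delta\zeta,\qquad s:=Hu+\Xi Ww'. \tag{10}$$

Call $(H,\Xi W,M,LW)$ the *auxiliary team*. It satisfies Definition 3(a). Since $W^2\succeq(1-C^2\delta^2)\mathbf I$, a linear strategy $K$ has auxiliary cost at least $(1-C^2\delta^2)J(K)$. Also,
$$\|Mu+LWw'\|_2\le\sqrt N\big(\sqrt{J(g)}+C^2\delta\big). \tag{11}$$

*Step 2: Generating $\zeta$ by rounding.* We may assume that the rows of $\Psi_t$ are orthonormal. By the Cauchy–Binet formula, there is a set $P_t$ of $k_t$ sensors at time $t$ whose columns form a matrix $\Psi_t'$ with
$$(\det\Psi_t')^2\ge\binom N{k_t}^{-1}.$$
Call these sensors *pivots*, and let $y_t^\circ$ collect the other sensors at time $t$. Sharing $\Psi_ty_t$ is equivalent to sharing
$$\mu_t=(\Psi_t')^{-1}\Psi_ty_t=y_{P_t}+\Theta_ty_t^\circ$$
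for a fixed matrix $\Theta_t$. If $k_t=0$, these objects are absent.

Give each sensor $c$ its own random grid, with rounding map $q_c$. The grids are mutually independent and independent of $w'$. Denote their collection by $\mathcal G$. Construct the closed loop forward in time, performing the following operations at time $t$:

1. Compute $s_t$ from (10).
2. For each non-pivot $c$, set $y_c=q_c(s_c)$.
3. For each pivot $c$, set $\mu_{t,c}=q_c\big(s_c+(\Theta_ty_t^\circ)_c\big)$ and $y_c=\mu_{t,c}-(\Theta_ty_t^\circ)_c$.
4. Apply $g$.

Each difference $y_c-s_c$ is the error made in rounding a number determined by $w'$ and previously used grids. By Lemma 2, these errors are independent $\mathcal N(0,\delta^2)$ variables, independent of $w'$. The construction therefore realizes (10) with the correct law.

Given the spacings, $\mu_t$ determines and is determined by its integer grid indices and the uniform offsets. Hence
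$$\mathsf h(\mu_t\mid\text{spacings of }P_t)=\mathsf H(\mu_t\mid\text{grids of }P_t)+k_t\,\mathbb E\log\Delta .$$
The Gaussian maximum-entropy bound for $\Psi_ty_t$ now gives
$$\mathsf H(\mu_t\mid\mathcal G)\le\frac{k_t}2\log\frac{2\pi eC_1N}{k_t}+\frac12\log\binom N{k_t}-k_t\,\mathbb E\log\Delta=o(N). \tag{12}$$

*Step 3: Recording exceptional actions.* Put
$$\tau_N(\ell)=\frac1N\sum_a\mathbb E\big[u_a^2\,\mathbb 1(|u_a|>\ell)\big].$$
Pass to a subsequence along which $\tau_N(\ell)\to\tau(\ell)$ for every positive integer $\ell$. The numbers $\tau(\ell)$ decrease to a limit $\tau(\infty)$, which may be positive.

Call a decision *special* if its information set contains a pivot. There are at most $Ck$ special decisions. Fix a large integer $\Lambda$, and call $a$ *recorded* if it is special or $|u_a|>\Lambda$. The expected number of recorded decisions is at most $\theta N$, where
$$\theta=Ck/N+C_1/\Lambda^2 .$$
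Let $V_a$ be the integer nearest to $u_a$ if $a$ is recorded, and zero otherwise. By the Cauchy–Schwarz inequality, $\sum_a\mathbb E|V_a|\le N(\sqrt{C_1\theta}+\theta)$.

For an integer random variable $X$, comparison with the law proportional to $e^{-\beta|x|}$ gives $\mathsf H(X)\le\beta\mathbb E|X|+\log\coth(\beta/2)$. Apply this to each $V_a$ with $\beta=\theta^{-1/4}$. Together with (12), it shows that $Z=(\mu,V)$ satisfies
$$\lim_{\Lambda\to\infty}\ \limsup_{N\to\infty}\ \frac1N\mathsf H(Z\mid\mathcal G)=0. \tag{13}$$

*Step 4: Smoothing.* We use integers $\ell_t\le\Lambda$ and radii $r_t>0$, to be chosen below. Freeze the grids and a value of $Z=(\mu,V)$. For a non-special decision $a$ at time $t$, define $f_a(x)$, $x\in\mathbb R^{I_a}$, to be
$$g_a\big((q_c(x_c))_{c\in I_a},\mu_1,\dots,\mu_t\big)$$
if this number lies in $[-\ell_t,\ell_t]$, and zero otherwise. The function $f_a$ is constant on products of cells.

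Let $\tilde f_a$ be its convolution with a fixed smooth probability density rescaled to have support in $[-r_t,r_t]^{I_a}$. Set $\phi_a=V_a+\tilde f_a$. For special decisions, set $\phi_a=V_a$.

For each frozen value, $\phi$ is a $B$-smooth NS strategy. The constant $B$ depends only on $C$ and the numbers $\ell_t,r_t$. In particular, it does not depend on $\Lambda$.

Run the strategy selected by the realized $(\mathcal G,Z)$ in the auxiliary team, with the same $w'$:
$$\hat u=\phi(\hat s),\qquad \hat s=H\hat u+\Xi Ww'.$$
For a non-special decision at time $t$,
$$\hat u_a-u_a=\big[\tilde f_a(\hat s_{I_a})-f_a(s_{I_a})\big]-u_a\mathbb 1(\ell_t<|u_a|\le\Lambda)+(V_a-u_a)\mathbb 1(a\text{ recorded}). \tag{14}$$
For a special decision, only the last term is present.

Put $e_0=0$ and $e_t^2=N^{-1}\sum_{t(a)\le t}\mathbb E(\hat u_a-u_a)^2$. Call a non-pivot sensor $c$ with $t(c)\le t$ *bad at time $t$* if $s_c$ is within $2r_t$ of a cell boundary or $|\hat s_c-s_c|>r_t$. Its grid is independent of $s_c$. By Lemma 2 and Markov's inequality, the expected number of bad sensors is at most
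$$N\big(2r_t/\delta+C^2e_{t-1}^2/r_t^2\big).$$

The bracket in (14) is at most $2\ell_t$ in absolute value, and it vanishes unless $I_a$ contains a bad sensor. Therefore
$$e_t\le\Big(1+\frac{2C^{3/2}\ell_t}{r_t}\Big)e_{t-1}+2\ell_t\sqrt{\frac{2Cr_t}\delta}+\sqrt{\tau_N(\ell_t)-\tau_N(\Lambda)}+\sqrt\theta. \tag{15}$$

We may assume that $T$ is constant along the sequence. Choose the parameters backward in time, starting from $\epsilon_T=\delta$. Given $\epsilon_t>0$, choose successively:

- $\ell_t$ such that $\tau(\ell_t)-\tau(\infty)<\epsilon_t^2/16$;
- $r_t$ such that the second term of (15) is at most $\epsilon_t/4$;
- $\epsilon_{t-1}>0$ such that the first term is at most $\epsilon_t/4$ whenever $e_{t-1}\le\epsilon_{t-1}$.

These choices do not involve $\Lambda$ or $N$. For every sufficiently large $\Lambda$, and then all sufficiently large $N$, induction in (15) gives $e_t\le\epsilon_t$ for all $t$. In particular, $e_T\le\delta$.

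*Step 5: Removing the selection.* Let $\hat z=M\hat u+LWw'$. By (11) and Step 4,
$$\frac{\mathbb E|\hat z|}{\sqrt N}\le\sqrt{J(g)}+(C^2+C)\delta. \tag{16}$$

For each frozen value of $(\mathcal G,Z)$, Lemma 1 applies in the auxiliary team. The corresponding function $w'\mapsto|\hat z|$ is $C_B$-Lipschitz. By the Poincaré inequality, its mean is at least its root mean square minus $C_B$. For large $N$, we also have $C_B\le1/\eta$.

Since $w'$ is independent of $\mathcal G$, we can apply Lemma 3 conditionally on $\mathcal G$. Averaging and using Jensen's inequality gives
$$\frac{\mathbb E|\hat z|}{\sqrt N}\ge\sqrt{(1-C^2\delta^2)J^{\rm lin}_{1/\eta}}-C_B\Big(\Phi+\frac1{\sqrt N}+\sqrt{\frac{2\mathsf H(Z\mid\mathcal G)}N}\Big). \tag{17}$$

Combine (16) and (17). Let $N\to\infty$, then $\Lambda\to\infty$ using (13), and finally $\delta\to0$. We obtain
$$\liminf\Big(\sqrt{J(g)}-\sqrt{J^{\rm lin}_{1/\eta}}\Big)\ge0 .$$
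The costs are bounded, so this contradicts (9). ∎

### D. Risk-sensitive case

As in [1], define $\tilde J=\lambda^{-1}\log\mathbb E\exp(\lambda|z|^2/N)$ for $\lambda>0$.

**Corollary 1.** *Given $C$ and $\varepsilon$, there is $\eta'>0$ with the following property. Under the hypotheses of Theorem 1, a single linear NS strategy $K$ satisfies $\tilde J(K)\le\tilde J(g)+2\varepsilon$ for every PDSS strategy $g$ and every $0<\lambda\le\eta'N$.*

*Proof.* Take $K$ attaining $J^{\rm lin}_{1/\eta}$. The singular values $\sigma_j$ of $MU_K+L$ are bounded in terms of $C$ and $\varepsilon$, and there are at most $CN$ of them. For small $\lambda/N$,
$$\tilde J(K)=-\frac1{2\lambda}\sum_j\log\Big(1-\frac{2\lambda\sigma_j^2}N\Big)=J(K)+O(\lambda/N).$$
Jensen's inequality gives $\tilde J(g)\ge J(g)$. Now apply Theorem 1. ∎

## V. Main Results for Focusing Networks

We use the paving theorem [21, Theorem 6.1]. For every $\epsilon>0$, there is an integer $r$ such that the indices of any zero-diagonal Hermitian matrix $X$ can be partitioned into $r$ sets whose principal submatrices have norm at most $\epsilon\|X\|$. It extends to all real zero-diagonal matrices by successive application to $(X+X^\top)/2$ and $(X-X^\top)/(2\mathrm i)$.

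**Theorem 2.** *For every $C\ge1$, $\eta>0$ and $\varrho\in(0,1)$, there are $C'$ and $\varepsilon>0$ such that every $C$-regular network with $\Phi\ge\eta$ carries a $C'$-regular team with*
$$J^{\rm lin}\ge\varepsilon\qquad\text{and}\qquad J^*\le\varrho\,J^{\rm lin}.$$

*Proof.* Take $K\in\mathcal K_1$ such that $G=G(K)$ satisfies $\|G\|_*\ge\eta$. We have $\|G\|\le C_2$ for a constant $C_2$. We will first choose $\sigma\ge2$ large and then $\theta\in(0,1)$ small. Constants in $O_\sigma(\cdot)$ may depend on $C$, $\eta$ and $\sigma$, but not on $\theta$.

*Step 1: Selecting nearly isolated links.* At least $3\eta^2N/(4C_2^2)$ decisions $a$ have $m_a(G)\ge\eta/2$. For each, choose a tuple $(a,b,c,e)$ with
$$c\in I_a,\qquad |G_{cb}|\ge\eta/2,\qquad e\in I_b\setminus I_a .$$
Causality gives $t(e)\le t(b)<t(c)\le t(a)$.

Each column of $G$ has norm at most $C_2$, so each $b$ is chosen at most $4CC_2^2/\eta^2$ times. A greedy selection therefore retains a fixed fraction of the tuples with pairwise disjoint sets $I_a\cup I_b$.

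Restrict $G$ to the sensors in these sets and to the selected decisions $a,b$. Set to zero the entries whose row and column belong to the same tuple, and call the result $X$. Grouping entries by their positions within tuples splits $X$ into at most $4C$ square zero-diagonal matrices, each of norm at most $2C_2$. Apply paving successively, keeping a largest part each time. This leaves $p$ tuples with
$$p\ge\kappa N,\qquad \|X\|\le\theta,$$
where $\kappa>0$ depends only on $C$, $\eta$ and $\theta$.

*Step 2: Defining the team.* Index $w$ by the sensors. Let $\Sigma$ be diagonal, with entry $\sigma$ at each selected sensor $e_j$ and entry $1$ elsewhere. Put $x_j=\sigma w_{e_j}$. Let $P$ have entries $P_{b_je_j}=1$ and no other nonzero entries. Define
$$\Xi=(\mathbf I-HK)(\mathbf I+GP)\Sigma,\qquad v=u-Ky .$$
The change from $u$ to $v$ preserves both the NS strategies and the linear ones. Equation (4) becomes
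$$y=G(v+P\Sigma w)+\Sigma w .$$

Let $z$ have the two coordinates
$$v_{b_j}/\sigma,\qquad x_j+v_{b_j}-v_{a_j} \tag{18}$$
for each tuple $j$, and the coordinate $v_b/\theta$ for every unselected decision $b$. The matrices $HK$, $KH$ and $GP$ are strictly triangular in time, and $v=(\mathbf I-KH)u-K\Xi w$. Thus $\Xi$ and $M$ are bounded with bounded inverses. The team is $C'$-regular, with $C'$ depending only on $C$, $\sigma$ and $\theta$.

Put $s_j=x_j+v_{b_j}$. Every sensor $c'\in I_{a_j}\cup I_{b_j}$ satisfies
$$y_{c'}=G_{c'b_j}s_j+(\Sigma w)_{c'}+\iota_{c'}, \tag{19}$$
where $\iota$ is the interference from decisions outside tuple $j$. The vectors $(s_j)$ and $(v_{a_j})$ have norm at most $|x|+(\sigma+1)|z|$. The unselected decisions have norm at most $\theta|z|$. Hence, under every strategy,
$$\|\iota\|_2\le O_\sigma(\theta)\big(\sqrt p+\|z\|_2\big). \tag{20}$$

*Step 3: A nonlinear strategy.* Let $Q$ round to the nearest point of $\sqrt\sigma\,\mathbb Z$, breaking ties upward. In each tuple, set
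$$v_b=Q(y_e)-y_e,\qquad v_a=Q(y_c/G_{cb}),$$
and set all other coordinates of $v$ to zero. The first coordinate in (18) is at most $1/(2\sqrt\sigma)$ in absolute value.

By (19), the second coordinate equals $-\iota_e-Q(\nu+\nu')$, where $\nu=w_c/G_{cb}$ and $\nu'=\iota_c/G_{cb}-\iota_e$. Considering which of $|\nu|$ and $|\nu'|$ is larger gives
$$|Q(\nu+\nu')|\le4|\nu|\,\mathbb 1(|\nu|\ge\sqrt\sigma/4)+4|\nu'| .$$
Therefore
$$\|z\|_2\le\omega(\sigma)\sqrt p+O_\sigma(1)\|\iota\|_2,$$
where $\omega(\sigma)>0$ depends only on $\sigma$ and $\eta$ and tends to zero as $\sigma\to\infty$. The cost is finite because $Q$ has linear growth. For small $\theta$, (20) then yields
$$NJ^*\le4\omega(\sigma)^2p. \tag{21}$$

*Step 4: Linear strategies.* Put $\kappa_0=1/(4+C_2^2)$. Suppose a linear strategy has $\|z\|_2^2\le\kappa_0p/4$. By (20) and Markov's inequality, some tuple has cost at most $\kappa_0/2$ and interference of root mean square $O_\sigma(\theta)$. Fix this tuple, and write
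$$v_b=l^\top y_{I_b},\qquad v_a=r^\top y_{I_a}.$$

Let $\gamma=(G_{c'b})_{c'\in I_a}$. This vector has norm at most $C_2$ and vanishes on $I_a\cap I_b$. Without interference, the signals would be
$$s^0=x+l^\top(\Sigma w)_{I_b},\qquad y^0=\gamma s^0+w_{I_a}.$$

We first bound the gains. The cost bound gives $\|v_b\|_2\le\sigma$ and $\|v_a\|_2\le2\sigma+1$. Since $(\Sigma w)_{I_b}$ has covariance at least $\mathbf I$, we get $|l|\le2\sigma$ for small $\theta$. It follows that $\|s-s^0\|_2$ and $\|y_{I_a}-y^0\|_2$ are $O_\sigma(\theta)$.

The noises indexed by $I_a\setminus I_b$ are independent of $s^0$, so $|r_{I_a\setminus I_b}|\le\|r^\top y^0\|_2$. Consequently,
$$|r|=\|r^\top w_{I_a}\|_2\le(1+C_2\|s^0\|_2)\,\|r^\top y^0\|_2\le O_\sigma(1)+O_\sigma(\theta)|r| .$$
Thus $|r|=O_\sigma(1)$ for small $\theta$. The cost of the tuple therefore differs by $O_\sigma(\theta)$ from its cost without interference.

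Let $\beta=1+l_e$ be the coefficient of $x$ in $s^0$. Even if decision $a$ is also given $w_{I_b\setminus\{e\}}$, the Gaussian estimation formula bounds the cost without interference from below by
$$(\beta-1)^2+\frac{\beta^2\sigma^2}{1+C_2^2\beta^2\sigma^2}\ \ge\ \kappa_0 .$$
For the last inequality, use the first term if $\beta\le1/2$ and the second otherwise. For small $\theta$, this contradicts the choice of the tuple. Hence
$$NJ^{\rm lin}\ge\kappa_0p/4. \tag{22}$$

Finally, choose $\sigma$ with $16\omega(\sigma)^2\le\varrho\kappa_0$, and then choose $\theta$ as required above. Equations (21) and (22) prove the theorem with $\varepsilon=\kappa_0\kappa/4$. ∎

**Theorem 3.** *For a sequence of $C$-regular networks, the following are equivalent.*

1. *$\Phi\to0$.*
2. *For every $C'$ and every sequence of $C'$-regular teams on these networks, $J^{\rm lin}-J^*\to0$.*
3. *For every such sequence of teams and every choice of $k=o(N)$ shared deep states, $J^{\rm lin}-J^*_\Psi\to0$.*

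*Proof.* Theorem 1 shows that 1 implies 3, and taking $k=0$ shows that 3 implies 2. If 1 fails, then $\Phi\ge\eta>0$ along a subsequence. Use Theorem 2 with $\varrho=1/2$ on that subsequence, and $\Xi=\mathbf I$, $M=\mathbf I$, $L=0$ elsewhere. Then 2 fails. ∎

In particular, statements 2 and 3 hold for the equivariant networks of Proposition 2, even if the noise and cost are not equivariant.

## VI. A Translation-Invariant Relay Example

One might hope that, for an equivariant system, it suffices to inspect $H$, or $G(K)$ for equivariant $K$. The following example shows that it does not. It is a discrete version of imaging by two thin lenses [23].

Let $n>7$ be prime, and write $\mathrm e(x)=\exp(2\pi\mathrm ix/n)$. Consider four sub-populations, each indexed by $\mathbb Z_n$, where sub-population $t$ acts at time $t$. We identify $\mathbb C$ with $\mathbb R^2$. Define the unitary circulant matrices
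$$(F_t)_{ij}=n^{-1/2}\,\mathrm e\big(a_t(i-j)^2\big),\qquad (a_1,a_2,a_3)=(8,4,2).$$

Agent $i$ of the first sub-population observes $\xi^i\in\mathbb R^4$. For $t=2,3,4$, agent $i$ of sub-population $t$ observes
$$y_t^i=(F_{t-1}u_{t-1})_i+w_t^i\in\mathbb C .$$
All real coordinates of $\xi$ and $w$ are independent standard Gaussian variables. The local actions lie in $\mathbb C$ for $t\le3$ and in $\mathbb R^4$ for $t=4$. For $\kappa>0$, the cost is
$$\frac1n\,\mathbb E\Big[|u_4-\xi|^2+\kappa^2\sum_{t=1}^3|u_t|^2\Big]. \tag{23}$$
This team is translation invariant and regular, with a constant depending only on $\kappa$. Since $N=20n$, the cost (23) equals $20J$.

**Proposition 3.** *(a) If all agents in each sub-population use the same bounded linear law, every entry of $G(K)$ is $O(n^{-1/2})$.*

*(b) Every linear strategy, identical or not, has cost (23) at least $2$.*

*(c) For every $\epsilon>0$, there is $\kappa>0$ such that, for every prime $n>7$, some NS strategy has cost (23) at most $\epsilon$.*

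*Proof.* (a) By completing the square in a Gauss sum, the eigenvalue of $F_t$ at frequency $j$ is a fixed phase times $\mathrm e(-j^2/(4a_t))$, with division modulo $n$. A real-linear map of $\mathbb C$ is a complex combination of the identity and conjugation, and conjugation changes the sign of $a_t$.

Each block of $G(K)$ is therefore a bounded combination of circulant matrices, possibly composed with conjugation. Up to a fixed phase, these matrices have eigenvalues $\mathrm e(-bj^2/32)$, where $b$ is a nonempty signed sum of distinct elements of $\{1,2,4\}$. Such a sum is nonzero modulo $n$. Another Gauss sum shows that all their entries have modulus $n^{-1/2}$.

(b) The coordinates of $u_4$ lie in the span of the $2n$ real coordinates of $y_4$. The $4n$ coordinates of $\xi$ are orthonormal in $L^2$, so their projections onto this span have total squared norm at most $2n$. Hence $\mathbb E|u_4-\xi|^2\ge2n$.

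(c) Let the two relay sub-populations use
$$u_2^j=\mathrm e(-28j^2)\,y_2^j,\qquad u_3^l=\mathrm e(-7l^2)\,y_3^l .$$
The gain from sender $i$ to receiver $m$ is $n^{-3/2}\sum_{j,l}\mathrm e(\varphi)$, where
$$\varphi=8(i-j)^2-28j^2+4(j-l)^2-7l^2+2(l-m)^2 .$$
Substituting $s=4j+l$ gives
$$\varphi=8i^2+2m^2-s^2-4ms+16(m-i)j .$$
The sum over $j$ vanishes unless $m=i$, and the sum over $s$ has modulus $\sqrt n$. Thus receiver $i$ observes $u_1^i$ multiplied by a known phase, plus independent Gaussian noise of mean square $6$.

Choose a finite quantizer of $\xi^i$ with mean square error at most $\epsilon/3$. Let the sender transmit a large multiple of the quantizer index, and let the receiver decode the nearest index. For a sufficiently large multiple, decoding errors add at most $\epsilon/3$ to the cost. All signal powers are bounded independently of $n$. For small $\kappa$, the control cost is therefore at most $\epsilon/3$. ∎

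The relays only apply agent-dependent phases, that is, a local change of gauge. This breaks the translation symmetry and turns a diffuse coupling into $n$ point-to-point channels.

## VII. Conclusions

For uniformly regular discrete-time LQG teams over a finite horizon, we characterized the networks on which linear strategies are asymptotically optimal for every noise and cost. They are exactly the networks whose focusing index tends to zero. The criterion includes partially nested teams, teams with $o(n)$ features, and a class of strongly coupled equivariant teams. On these networks, sharing $o(n)$ deep states does not lower the limiting cost per agent.

The proof of Theorem 1 gives no explicit dependence of $\eta$ on $\varepsilon$, and the optimization over linear strategies may remain non-convex. Quantitative bounds and extensions to continuous time and infinite horizons are left open.

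## Appendix A: Proof of Proposition 1

(a) We may assume $\Gamma\ge1$. The map $s\mapsto G(sK)$ is a polynomial of degree less than $T$. By Lagrange interpolation, $G(K)$ is a linear combination of the matrices $G(jK/(T\Gamma))$, $1\le j\le T$, with coefficients depending only on $T$ and $\Gamma$. Each of these matrices has seminorm at most $\Phi$.

(b) If $\Phi=0$, taking $K=0$ shows that the network is partially nested. Conversely, suppose $G(K)_{cb}\ne0$ with $c\in I_a$. Then there is a chain of decisions from $b$ to $a$ in which each decision directly affects a sensor of the next. In a partially nested network, the information sets increase along this chain, so $I_b\subseteq I_a$.

(c) Let $G_0(K)$ be defined from $H_0$. Telescoping the products in the definition of $G$ gives $\|G(K)-G_0(K)\|_F=O(\|H-H_0\|_F)$ uniformly on $\mathcal K_1$. Apply (1) and part (b). ∎

## Appendix B: Proof of Proposition 2

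It suffices to show that every subsequence has a further subsequence along which $\Phi\to0$. The even moments of the spectral measure of $F$ are bounded by those of $F_+$. By (3), we may therefore assume that the spectral measures converge to a probability measure $\pi$ against all continuous functions of polynomial growth.

The moment bound gives $\int e^{s|\lambda|}\,d\pi<\infty$ for some $s>0$. Hence polynomials are dense in $L^{2T}(\pi)$. Indeed, if an element $f$ of the dual space annihilates all polynomials, the Fourier transform of $f\,d\pi$ is analytic in a strip and has zero Taylor series, so $f=0$.

Fix $\epsilon\in(0,1)$. Choose a strictly causal matrix polynomial $P$ whose entries are within $\epsilon$ of those of $h$ in $L^{2T}(\pi)$. In the Schatten norm of order $2T$, with the trace divided by $n$, the matrix $h(F)-P(F)$ eventually has norm $O(\epsilon)$, and $P(F)$ has norm $O(1)$.

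Let $G_P(K)$ be defined from $P(F)$. Each term of $G$ contains at most $T$ copies of $H$. Telescoping and Hölder's inequality for Schatten norms therefore give
$$\limsup_{n\to\infty}\ \sup_{K\in\mathcal K_1}\frac{\|G(K)-G_P(K)\|_F}{\sqrt n}=O(\epsilon). \tag{24}$$

Every $K\in\mathcal K_1$ is block diagonal over the agents. For $i\ne j$, the entries of block $(i,j)$ of $G_P(K)$ are thus bounded by
$$C_P\sum_{r=1}^{T\deg P}(F_+^r)_{ij},$$
which tends to zero uniformly by (3).

The diagonal blocks do not contribute to $\|G_P(K)\|_*$. Indeed, if $a$ and $b$ belong to the same agent and $G_P(K)_{cb}\neq0$ for some $c\in I_a$, then $t(b)<t(a)$, and perfect recall gives $I_b\subseteq I_a$. It follows that $\sup_{K\in\mathcal K_1}\|G_P(K)\|_*\to0$. By (1) and (24), $\limsup\Phi=O(\epsilon)$, and $\epsilon$ is arbitrary.

Finally, suppose $F_+$ is invariant under a transitive group. Let $\mathcal O$ be the orbit of $j$ under the stabilizer of $i$. Then
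$$|\mathcal O|\,(F_+^r)_{ij}^2\le\sum_l(F_+^r)_{il}^2=\frac1n\operatorname{Tr}(F_+^{2r}),$$
which proves the last assertion. ∎
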